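# Splitting a Combination of Lipschitz Monotone Equilibrium Problems in Any Balanced Order Converges for Three Constraint Sets and Can Fail for Four

Claude

*Autonomous unpublished manuscript*

**Abstract** Finitely many monotone equilibrium problems, posed on closed convex subsets of a Hilbert space with a common point, are treated one at a time with vanishing steps. The order is arbitrary, except that each problem asymptotically receives a fixed positive share of the time. Suppose that at most three of the sets are distinct and that the bifunctions satisfy the standard conditions and a Lipschitz bound on bounded sets. We prove a product formula for the flow of the combined problem, and strong convergence of a split general intermixed iteration, without any constraint qualification. For at most two distinct sets the Lipschitz bound is unnecessary. Both conclusions fail for four closed convex cones in $\ell^2$. In particular, Halpern's projection method with steps $1/n$ converges for three intersecting sets whenever each is used with positive natural density, but it can diverge weakly for four.

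**MSC:** 47H09; 47H20; 47J25; 90C33

**Keywords:** equilibrium problem; intermixed iteration; product formula; unrestricted products

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a nonempty closed convex set $C\subset H$ and a bifunction $F:C\times C\to\mathbb R$, the *equilibrium problem* of Blum and Oettli [1] asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. The choice $F(x,y)=\langle Bx,y-x\rangle$ gives a variational inequality. The basic computational tool is the *resolvent* $T_h^F$, which sends $x\in H$ to the point $z\in C$ satisfying

$$hF(z,y)+\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

In 2013, Suwannaut and Kangtunyakarn [3] studied the *combination*

$$F=\sum_{i=1}^Na_iF_i,\qquad a_i>0,\qquad\sum_{i=1}^Na_i=1.\tag{1.2}$$

We allow each $F_i$ its own constraint set $C_i$, so that $F$ is defined on $K=\bigcap_iC_i$. Solutions of the combination need not solve the individual problems [4], and we do not assume that a common solution exists.

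In 2015, Yao, Kang and Li [5] proposed the intermixed algorithm, in which two sequences supply each other's anchors. In 2020, Suwannaut [6] added a strongly positive operator and obtained the general intermixed iteration. Each of its steps requires the resolvent of the whole combination. It is natural to ask whether one may instead treat the problems one at a time, using the weights $a_i$ only as shares of time.

**Definition 1.1.** A *schedule* is a sequence of indices $i_k\in\{1,\dots,N\}$ and steps $h_k>0$ with $t_k=h_1+\dots+h_k\to\infty$. Put $t_0=0$ and $\sigma(t)=i_k$ on $(t_{k-1},t_k]$.

(i) A sequence of schedules is *balanced* with weights $a_i$ if $\sup_kh_k\to0$ along the sequence and

$$\lim_{n\to\infty}\big|\{s\in(0,t]:\sigma_n(s)=i\}\big|=a_it\quad\text{for all } i \text{ and all } t>0.$$

(ii) An order $\{i_n\}$ is *balanced* for $\{\alpha_n\}$ if the tails $(i_k,\alpha_k)_{k\ge n}$ form a balanced sequence of schedules.

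For $\alpha_n=1/n$, partial summation shows that (ii) holds exactly when each index $i$ has natural density $a_i$.

Earlier splitting results impose more structure on the order. In 1978, Kato and Masuda [7] proved a cyclic product formula for convex functions without a constraint qualification. In 1996, Bauschke [8] proved strong convergence of the cyclic form of Halpern's method for any finite number of sets. For two bifunctions, Moudafi [9] obtained ergodic convergence, and Briceño-Arias [10] obtained weak convergence of a Douglas–Rachford method under a qualification condition. Bianchi and Hachem [11] treated independent random choices under a regularity assumption on the domains.

Arbitrary orders have mainly been studied for products of projections. Amemiya and Ando [12] proved weak convergence for finitely many subspaces. Following Bruck [13], Dye and Reich [14] proved it for three intersecting convex sets. Hundal [15] and Kopecká and Paszkiewicz [16] gave examples where norm convergence fails, but their orbits still converge weakly.

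We consider the following *split general intermixed iteration* for two families $\{F_i\}$ and $\{G_j\}$. Starting from $x_1,y_1\in H$, put

$$\begin{aligned}x_{n+1}&=T^{F_{i_n}}_{\alpha_n}\big(\alpha_n\gamma f(y_n)+(I-\alpha_nA)x_n\big),\\ y_{n+1}&=T^{G_{j_n}}_{\alpha_n}\big(\alpha_n\gamma g(x_n)+(I-\alpha_nA)y_n\big),\end{aligned}\tag{1.3}$$

where $f,g$ are contractions and $A$ is a strongly positive bounded linear operator.

**Remark 1.2.** Take $A=I$ and $\gamma f\equiv u$.

(1) The expected limit of $\{x_n\}$ is $T_1^Fu$, a value of the combined resolvent required in [6].

(2) If also $F_i=0$ on $C_i$, the first line of (1.3) is Halpern's projection method

$$x_{n+1}=P_{C_{i_n}}\big(\alpha_nu+(1-\alpha_n)x_n\big).\tag{1.4}$$

We determine for how many constraint sets the shares alone decide the limit. Assume that $K\neq\emptyset$ and that the bifunctions satisfy (A1)–(A4) and the Lipschitz bound (A5) below. If at most three sets in a family are distinct, every balanced sequence of schedules reproduces the flow of the combination (Theorem 3.1). Under the same hypothesis on both families and the usual parameter conditions, (1.3) converges strongly for all balanced orders (Theorem 3.2). The number of bifunctions is unrestricted. For four sets both statements fail, whatever the weights and whatever the admissible sequence $\{\alpha_n\}$ (Theorem 4.1).

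## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection. We use the following conditions on $F:C\times C\to\mathbb R$.

- (A1) $F(x,x)=0$ for $x\in C$.
- (A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$.
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for $x,y,z\in C$.
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.
- (A5) On each bounded subset of $C$ there is $L$ with $F(x,y)\le L\|x-y\|$.

All five hold for variational inequalities with monotone Lipschitz operators.

Call a family $F_i:C_i\times C_i\to\mathbb R$, $1\le i\le N$, *admissible* if the $C_i$ are closed and convex, $K=\bigcap_iC_i\ne\emptyset$, every $F_i$ satisfies (A1)–(A4), and one of the following holds:

- at most two of the sets $C_i$ are distinct;
- at most three are distinct, and every $F_i$ satisfies (A5).

The combination (1.2) then satisfies (A1)–(A4) on $K$.

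**Lemma 2.1** ([1, 2, 10, 17])**.** *Let $F$ satisfy (A1)–(A4) on a nonempty closed convex set $C$. Then $T_h^F$ is well defined and nonexpansive on $H$. It is the resolvent of the maximal monotone operator*

$$M_Fx=\{w:F(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\},\qquad x\in C.$$

*For $x\in\overline{D(M_F)}$, the limit $S_F(t)x=\lim_{h\downarrow0}(T_h^F)^{\lfloor t/h\rfloor}x$ exists uniformly for $t$ in bounded intervals.*

If $z=T_h^F(x+hb)$ and $y\in C$, then (1.1) and (A2) give

$$\|z-y\|^2+\|z-x\|^2+2hF(y,z)\le\|x-y\|^2+2h\langle b,z-y\rangle.\tag{2.1}$$

By (A4), $F(y,\cdot)$ has a continuous affine minorant, so

$$F(y,z)\ge-c(1+\|z-y\|),\qquad z\in C,\tag{2.2}$$

with $c$ depending on $y$. Taking $b=0$ and $y=x$ shows that $T_h^Fx\to x$ for $x\in C$. Hence $\overline{D(M_F)}=C$.

The next lemma is a form of the Hiriart-Urruty–Phelps formula.

**Lemma 2.2** ([18])**.** *Let $\{F_i\}$ be admissible, $w\in M_Fy$ and $\varepsilon>0$. There are $w_i\in H$ with $\|w-\sum_ia_iw_i\|<\varepsilon$ and*

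$$F_i(y,x)\ge\langle w_i,x-y\rangle-\varepsilon,\qquad x\in C_i.$$

*Proof.* Put $\varphi_i(v)=a_iF_i(y,y+v)$, extended by $+\infty$. Then $\varphi_i^*\ge0$ and $(\sum_i\varphi_i)^*(w)=0$. The function $(\sum_i\varphi_i)^*$ is the lower semicontinuous hull of the infimal convolution of the $\varphi_i^*$. So there are $v_i$ with $\|w-\sum_iv_i\|<\varepsilon$ and $\sum_i\varphi_i^*(v_i)<\varepsilon\min_ia_i$. Take $w_i=v_i/a_i$. ∎

For the rest of this section, fix an admissible family, a balanced sequence of schedules and $T>0$. Along the $n$th schedule let

$$x_k=T^{F_{i_k}}_{h_k}(x_{k-1}+h_kb_k).\tag{2.3}$$

Put $u_n(0)=x_0$, and put $u_n(t)=x_k$ and $\bar b_n(t)=b_k$ on $(t_{k-1},t_k]$. Assume that $u_n$ and $\bar b_n$ are uniformly bounded on $[0,T]$. By (2.1) and (2.2), for the steps meeting this interval,

$$\|x_k-y\|^2+\|x_k-x_{k-1}\|^2\le\|x_{k-1}-y\|^2+c_yh_k\quad\text{whenever }y\in C_{i_k},\tag{2.4}$$

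where $c_y$ is independent of $n$ and $k$.

The number of sets enters only through the next lemma. The cut in its proof follows the three-set arguments of [13, 14].

**Lemma 2.3.** *Let $y\in K$ and $0\le s_n\le s_n'\le T$. Suppose that*

$$s_n'-s_n\to0,\qquad\|u_n(s_n)-y\|-\|u_n(s_n')-y\|\to0,$$

*and that $u_n(s_n)\rightharpoonup p$ and $u_n(s_n')\rightharpoonup q$. Then*

$$\|q-p\|^2\le2\big(\|q-y\|^2-\|p-y\|^2\big).$$

*Proof.* Consider the stretch of steps from $u_n(s_n)$ to $u_n(s_n')$. Its total time tends to zero. By (2.4), the distance to $y$ is constant along it up to $o(1)$, and all increments $x_k-x_{k-1}$ are uniformly $o(1)$.

Suppose that a part of the stretch has endpoints $v_n\rightharpoonup p'$ and $v_n'\rightharpoonup q'$, and that $p'$ lies in every set used in this part. Applying (2.4) at $p'$ gives $\|v_n'-p'\|^2\le\|v_n-p'\|^2+o(1)$. Subtracting $\|v_n'-y\|^2=\|v_n-y\|^2+o(1)$ yields $\langle q'-p',p'-y\rangle\ge0$. Hence

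$$\|q'-p'\|^2\le\|q'-y\|^2-\|p'-y\|^2.\tag{2.5}$$

After passing to a subsequence, the distinct sets used in the stretch are $D_1,\dots,D_m$, in a fixed order of first appearance. The case $m=0$ is trivial. If $m\geq1$, then $p\in D_1$, because the first increment tends to zero. Thus (2.5) settles $m=1$.

For $m\ge2$, cut the stretch just before the first use of $D_m$. We may assume that the iterates at the cut converge weakly to some $r$. We claim that

$$p\in D_1\cap\dots\cap D_{m-1},\qquad r\in D_1\cap\dots\cap D_m.$$

For $m=2$ this follows because the increments tend to zero.

For $m=3$, group consecutive steps using the same set into maximal blocks. After the first step of a block, $x_{k-1}\in C_{i_k}$. Testing (1.1) at $x_{k-1}$ and using (A5) gives $\|x_k-x_{k-1}\|\le(L+\|b_k\|)h_k$. So every block has displacement $o(1)$. The first two blocks use $D_1$ and $D_2$. The last two blocks before the cut also use these two sets, and the next step uses $D_3$. This proves the claim.

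Apply (2.5) to both parts, and use $\|q-p\|^2\le2\|q-r\|^2+2\|r-p\|^2$. ∎

**Lemma 2.4.** *If $w\in M_Fy$, then, uniformly for $0\le s\le t\le T$,*

$$\|u_n(t)-y\|^2-\|u_n(s)-y\|^2\le2\int_s^t\langle\bar b_n-w,u_n-y\rangle+o(1).\tag{2.6}$$

*Proof.* Let $R$ bound $\|u_n-y\|$ on $[0,T]$. The numbers

$$\theta_n=\max_i\sup_{t\le T}\Big|\int_0^t(\mathbf 1_{\{\sigma_n=i\}}-a_i)\Big|$$

tend to zero, since the integrals are 1-Lipschitz in $t$ and tend to zero pointwise. Put $\delta_n=\sqrt{\theta_n}+1/n$. Divide $[0,T]$ into windows $J$ of length $\delta_n$, with one shorter remainder. We first show that, for each $v\in H$,

$$\delta_n\sum_J\operatorname{osc}_J\langle v,u_n\rangle\to0.\tag{2.7}$$

Fix $m\in\mathbb N$ and form groups of $m$ consecutive windows. By (2.4), the quantity $\|x_k-y\|^2-c_yt_k$ is nonincreasing in $k$ and uniformly bounded. Call a group good if this quantity drops by at most $\sqrt{\delta_n}$ across it. There are $O(\delta_n^{-1/2})$ other groups. Together with the ungrouped windows, they contribute $o(1)$ to (2.7).

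Take any sequence of good groups, with $n\to\infty$. In each window choose two times attaining the oscillation up to $1/n$. Along a subsequence, the values of $u_n$ at these times have weak limits $p_1,\dots,p_{2m}$, listed in time order. Lemma 2.3 applies to consecutive times, and its inequalities telescope:

$$\sum_j\|p_{j+1}-p_j\|^2\le2R^2.$$

By the Cauchy–Schwarz inequality, the sum of the oscillations in a good group is therefore at most $\|v\|R\sqrt{2m}+o(1)$, uniformly over good groups. There are at most $T/(m\delta_n)$ groups, so the upper limit in (2.7) is at most $T\|v\|R\sqrt{2/m}$. Letting $m\to\infty$ proves (2.7).

On each window,

$$\Big|\int_J(\mathbf 1_{\{\sigma_n=i\}}-a_i)\langle v,u_n-y\rangle\Big|\le\delta_n\operatorname{osc}_J\langle v,u_n\rangle+2\theta_n\|v\|R.$$

Since $\theta_n/\delta_n\to0$, it follows that

$$\sup_{t\le T}\Big|\int_0^t(\mathbf 1_{\{\sigma_n=i\}}-a_i)\langle v,u_n-y\rangle\Big|\to0.\tag{2.8}$$

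Insert the minorants from Lemma 2.2 into (2.1) and sum over the steps. This gives

$$\|u_n(t)-y\|^2-\|u_n(s)-y\|^2\le2\int_s^t\langle\bar b_n-w_{\sigma_n},u_n-y\rangle+2\varepsilon T+o(1),$$

where $o(1)$ accounts for the steps containing $s$ and $t$. By (2.8), we may replace $w_{\sigma_n}$ by $\sum_ia_iw_i$. Replacing this by $w$ costs at most $2\varepsilon RT$. As $\varepsilon$ is arbitrary, (2.6) follows. ∎

## 3. Strong Convergence Theorems

**Theorem 3.1.** *Let $\{F_i\}$ be admissible, $F=\sum_ia_iF_i$ and $x\in K$. Take any balanced sequence of schedules with weights $a_i>0$. Along the $n$th schedule put $u_n(0)=x$ and*

$$u_n(t)=T^{F_{i_k}}_{h_k}\cdots T^{F_{i_1}}_{h_1}x,\qquad t\in(t_{k-1},t_k].$$

*Then $u_n(t)\to S_F(t)x$ in norm, uniformly for $t$ in bounded intervals.*

*Proof.* We combine Lemma 2.4 with the comparison method of Crandall–Liggett [17] and Kobayashi [19].

**Step 1.** *Reductions.* All the maps are nonexpansive and $D(M_F)$ is dense in $K$, so we may assume that there is $w_0\in M_Fx$. Fix $T$. By (2.1) and (2.2), the number $R_n=\sup_{[0,T]}\|u_n-x\|$ satisfies $R_n^2\le2c(T+1)(1+R_n)$ for large $n$. Hence Lemma 2.4 applies with $b_k=0$.

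Fix $h>0$ and put $y_k=(T_h^F)^kx$. Then $(y_{k-1}-y_k)/h\in M_Fy_k$. Since $T_h^F(x+hw_0)=x$, we also have $\|y_k-x\|\le kh\|w_0\|$.

**Step 2.** *Comparison.* Put

$$D_k(t)=\|u_n(t)-y_k\|^2,\qquad\psi_k(t)=4\|w_0\|^2\big((t-kh)^2+ht\big).$$

We claim that, for each fixed $k$, $D_k\le\psi_k+o(1)$ uniformly on $[0,T]$.

For $k=0$, (2.6) shows that $m(t)=\sup_{[0,t]}\|u_n-x\|$ satisfies $m(t)^2\le2\|w_0\|t\,m(t)+o(1)$. This gives the claim.

For $k\ge1$, apply (2.6) at $y_k$ and use $2\langle y_k-y_{k-1},u_n-y_k\rangle\le D_{k-1}-D_k$. We obtain

$$D_k(t)-D_k(s)\le\frac1h\int_s^t(D_{k-1}-D_k)+o(1).$$

Also $h\psi_k'=\psi_{k-1}-\psi_k$. By induction, $d=D_k-\psi_k$ satisfies $d(0)\le0$ and

$$d(t)-d(s)\le-\frac1h\int_s^td+o(1).$$

Let $s$ approach $\sup\{s\le t:d(s)\le0\}$ through points of this set. Since $d>0$ between that supremum and $t$, we get $d(t)\le o(1)$, uniformly in $t$.

**Step 3.** *Conclusion.* Taking $k=\lfloor t/h\rfloor$ gives

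$$\limsup_{n\to\infty}\sup_{t\le T}\|u_n(t)-y_{\lfloor t/h\rfloor}\|^2\le4\|w_0\|^2(h^2+hT).$$

Let $h\downarrow0$ and use Lemma 2.1. ∎

**Theorem 3.2.** *Let $\{F_i\}$ and $\{G_j\}$ be admissible families whose constraint sets have intersections $K$ and $K'$. Let $F=\sum_ia_iF_i$ and $G=\sum_ja_j'G_j$ be combinations with positive weights. Let $f,g:H\to H$ be $\rho$-contractions, and let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Assume that*

*(i) $0<\gamma\rho<\bar\gamma$;*

*(ii) $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(iii) $\{i_n\}$ and $\{j_n\}$ are balanced for $\{\alpha_n\}$, with weights $a_i$ and $a_j'$.*

*Then the sequences (1.3) converge strongly to the unique $(\tilde x,\tilde y)\in K\times K'$ such that*

$$\begin{aligned}F(\tilde x,x)+\langle A\tilde x-\gamma f(\tilde y),x-\tilde x\rangle&\ge0,\quad\forall x\in K,\\ G(\tilde y,y)+\langle A\tilde y-\gamma g(\tilde x),y-\tilde y\rangle&\ge0,\quad\forall y\in K'.\end{aligned}\tag{3.1}$$

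*Proof.* **Step 1.** *Existence and uniqueness.* The map

$$\Theta(x,y)=(Ax-\gamma f(y),\,Ay-\gamma g(x))$$

is Lipschitz and strongly monotone with modulus $\kappa=\bar\gamma-\gamma\rho$. For small $h>0$, the map $I-h\Theta$ therefore has Lipschitz constant at most $1-\kappa h/2$. The solutions of (3.1) are the fixed points of the contraction $(T_h^F\times T_h^G)(I-h\Theta)$. So there is exactly one solution $\tilde z=(\tilde x,\tilde y)$, and $-\Theta\tilde z\in M_F\tilde x\times M_G\tilde y$.

**Step 2.** *Boundedness.* Put $z_n=(x_n,y_n)$, $d_n=\|z_n-\tilde z\|$ and $d_n'=\|z_n-\alpha_n\Theta z_n-\tilde z\|$. By (2.1) and (2.2),

$$d_{n+1}^2\le(d_n')^2+c\alpha_n(1+d_{n+1}).$$

If $d_{n+1}\ge1$, this gives $d_{n+1}\le d_n'+2c\alpha_n$. Thus, for large $n$,

$$d_{n+1}\le\max\big\{1,\ (1-\kappa\alpha_n/2)d_n+(\|\Theta\tilde z\|+2c)\alpha_n\big\}.$$

Hence $R=\sup_nd_n<\infty$.

**Step 3.** *Convergence.* Fix $T>0$ and consider, on $[0,T+1]$, the tail beginning at index $n$. Each component has the form (2.3), and the forcing in the step from $z_k$ to $z_{k+1}$ is $-\Theta z_k$. By (2.4), the sum of $\|z_{k+1}-z_k\|^2$ over this interval is bounded independently of $n$. The Cauchy–Schwarz inequality then gives $\sum_k\alpha_k\|z_{k+1}-z_k\|\to0$. So we may replace $\Theta z_k$ by $\Theta z_{k+1}$ in (2.6).

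Let $D_n(t)$ be the squared distance from the interpolated tail to $\tilde z$. Adding (2.6) for the two components gives

$$D_n(t)-D_n(s)\le-2\kappa\int_s^tD_n+o(1),\qquad0\le s\le t\le T+1.$$

In particular, $D_n(t)\le D_n(s)+o(1)$ and $2\kappa\int_0^TD_n\le R^2+o(1)$. Therefore

$$\sup_{T\le t\le T+1}D_n(t)\le\frac{R^2}{2\kappa T}+o(1).$$

Every sufficiently late iterate occurs at a time in $[T,T+1]$ in a late tail. Hence $\limsup_nd_n^2\le R^2/(2\kappa T)$. Let $T\to\infty$. ∎

**Corollary 3.3.** *Let $C_1,C_2,C_3$ be closed convex sets with intersection $K\ne\emptyset$, and let $\alpha_n=1/n$. If each index has positive natural density in $\{i_n\}$, then (1.4) converges strongly to $P_Ku$.*

*Proof.* Apply Theorem 3.2 with the choices in Remark 1.2. ∎

## 4. A Counterexample with Four Sets

The bifunctions in the following theorem satisfy (A1)–(A5).

**Theorem 4.1.** *There are closed convex cones $C_1,\dots,C_4\subset\ell^2$, with intersection $K$, and a unit vector $w$ with $P_Kw=0$, such that the following hold for all weights $a_i>0$ with sum one.*

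*(i) Let $F_i(x,y)=\langle w,x-y\rangle$ on $C_i$. Then $S_F(t)0=0$. However, there is a balanced sequence of schedules, the $n$th having all steps equal to $1/n$, whose products starting at $0$ satisfy*

$$\liminf_{n\to\infty}\|u_n(t)\|\ge\frac{9t}{10},\qquad t>0.$$

*(ii) For every $\{\alpha_n\}\subset(0,1]$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, there is a balanced order for which (1.4), with $u=w$, fails to converge weakly from every starting point.*

We shall construct orbits of projections that almost close up and yet make a fixed excursion in the weak topology. Slow rotation by projections, the use of a cone together with a hyperplane, and separation of scales come from [15, 16, 20]. The additional ingredient is a three-coloured zigzag that can be traversed repeatedly.

The colours are $1,2,3$, counted modulo $3$. A point with *label* $c$ is said to *meet* the colours $c-1$ and $c$. A *path* is a sequence of labelled points whose labels increase by one. Its edge $[z,z']$ has *direction* $z'-z$, and its *colour* is the label of $z$. Thus both endpoints meet the colour of the edge.

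Call a sequence $r_0,\dots,r_m$ *advancing* if $\langle r_{j+1}-r_j,r_l\rangle>0$ whenever $j<m$ and $j\le l\le m$.

**Lemma 4.2.** *Let $Y\subset H$ be a closed subspace of infinite codimension. Let $X$ be a finite labelled set, linearly independent modulo $Y$, and let $p\in X$. Suppose that $r_0=P_Yp,r_1,\dots,r_m$ is an advancing sequence in $Y$, with $m\ge1$ and $\langle r_1-p,p\rangle>0$. Let $O$ be an open convex set containing $p,r_1,\dots,r_m$.*

*Then there is a path in $O$ from $p$ to a point $p^+$, as close to $r_m$ as we wish and with $P_Yp^+=r_m$, such that:*

*(a) $X$ and the new vertices together form a set $X^+$ that is linearly independent modulo $Y$;*

*(b) for each edge direction $d$, the vector $P_Yd$ is a positive multiple of some $r_{j+1}-r_j$;*

*(c) if an edge has direction $d$ and colour $c$, then $\langle d,p^+\rangle>0$, and $\langle d,x\rangle>0$ for every $x\in X^+$ meeting $c$.*

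*Proof.* First let $m=1$ and put $v=r_1-p$. Then $\langle v,\cdot\rangle>0$ on $[p,r_1]$. By independence, there are vectors $\chi_1,\chi_2,\chi_3$ in the span of $P_{Y^\perp}X$ such that $\langle\chi_c,p\rangle=0$ and, for $x\in X\setminus\{p\}$,

$$\langle\chi_c,x\rangle=\begin{cases}1&\text{if }x\text{ meets }c,\\-2&\text{otherwise.}\end{cases}$$

Each point meets exactly two colours, so $\chi_1+\chi_2+\chi_3=0$.

Choose $\Lambda$ so large that $v_c=v+\Lambda\chi_c$ has positive inner product with every $x\in X$ meeting $c$. On $[p,r_1]$ we have $\langle v_c,\cdot\rangle=\langle v,\cdot\rangle>0$. Starting at $p$, take $3k$ edges, giving an edge of colour $c$ the direction $v_c/(3k)$. Three consecutive edges have total displacement $v/k$. So the path ends at $r_1$ and stays within a distance of order $1/k$ from $[p,r_1]$.

For large $k$, the path therefore lies in $O$ and in all three half-spaces $\{\langle v_c,\cdot\rangle>0\}$. Thus (b) and (c) hold. Perturb the new vertices by small vectors in $Y^\perp$ to obtain (a). This preserves (b) and the finitely many open conditions.

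For $m>1$, first construct such a path to a point $p'$ so close to $r_1$ that $\langle r_2-p',p'\rangle>0$. Intersect $O$ with the half-spaces $\{\langle d,\cdot\rangle>0\}$ of its directions. The resulting set contains $p'$ by (c), and contains $r_2,\dots,r_m$ by (b). Apply the induction hypothesis in this set, with the enlarged $X$. ∎

An *orbit* will mean a sequence in which each term is the projection of the preceding term onto one of $C_1,\dots,C_4$.

**Lemma 4.3.** *There are closed convex cones $C_1,\dots,C_4\subset\ell^2$, a unit vector $w$ with $P_Kw=0$, and finite orbits $\xi_0^n,\dots,\xi_{L_n}^n$ such that:*

*(a) $\|\xi_{L_n}^n-\xi_0^n\|\to0$ and $\max_k\big|\|\xi_k^n\|-1\big|\to0$;*

*(b) $\langle\xi_0^n,w\rangle=0$;*

*(c) for each $i$, each orbit contains a point of $C_i$ at distance less than $1/10$ from $w$.*

*Proof.* Let

$$Q=Q_0\oplus\bigoplus_{n\ge1}H_n,\qquad H=Q\oplus H',$$

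where all summands are separable and infinite dimensional. Fix unit vectors $e_n\in H_n$. Choose $\Gamma(t)\in Q_0$ with $\langle\Gamma(s),\Gamma(t)\rangle=e^{-(s-t)^2}$, for instance translates of a Gaussian in $L^2(\mathbb R)$. Put $q_i=e^{-2/i}\Gamma(\log i)$. Then

$$\langle q_{i+1}-q_i,\Gamma(t)\rangle>0,\qquad t\ge\log i.\tag{4.1}$$

Indeed, the ratio $\langle q_{i+1},\Gamma(t)\rangle/\langle q_i,\Gamma(t)\rangle$ increases with $t$. It exceeds one at $t=\log i$, because $2/(i(i+1))>\log^2(1+1/i)$.

Call $d\in H$ *$m$-positive* if $\langle d,\Gamma(t)\rangle>0$ for all $t\ge\log m$, and $P_{H_k}d$ is a nonnegative multiple of $e_k$ for every $k$.

**Step 1.** *A trunk and its branches.* At stage $n$ we have an integer $m_n$, a path $z_0=0,z_1,\dots,p_n$ called the trunk, and paths $B_1,\dots,B_{n-1}$ called branches. They lie in the open unit ball and satisfy the following conditions.

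- (P1) The trunk lies in $Q_0\oplus H'$, and its nonzero vertices are independent modulo $Q$. Moreover, $P_Qp_n=q_{m_n}$, $\langle q_{m_n+1}-p_n,p_n\rangle>0$ and $\|p_n-\Gamma(\log m_n)\|<2^{-n}$.
- (P2) Every edge direction $d$ built so far is $m_n$-positive and satisfies $\langle d,p_n\rangle>0$.

To start, take $m_1$ large and let $z_1=p_1$ be $q_{m_1}$ plus a small nonzero vector of $H'$. We arrange that

$$\delta:=\sqrt{1-\|z_1\|^2}<\frac1{50},\qquad\text{and put}\quad w=\frac{z_1}{\|z_1\|}.$$

Given stage $n$, let $O_n$ be the intersection of the open unit ball with the half-spaces $\{\langle d,\cdot\rangle>0\}$ of all existing directions. Write $v=\Gamma(\log m_n)$ and $v'=\Gamma(1+\log m_n)$. For $\theta=\pi/(2m)$ and $0\le j\le m$, put

$$r_j=(\cos\theta)^{2(m+1-j)}\big(\cos(j\theta)\,v+\sin(j\theta)(e_{n+1}+\eta v')\big).$$

For $\eta=0$ and $m\ge2$, this sequence lies in the open unit ball. It is advancing, because $\cos((l-j-1)\theta)>\cos^2\theta\,\cos((l-j)\theta)$ for $j\le l\le m$.

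Choose $m$ large and then $\eta>0$ small. The sequence keeps both properties and satisfies $\|r_0-v\|<2^{-n}$ and $\|r_m-e_{n+1}\|<2^{-n}$. By (P2) it lies in $O_n$.

Each increment $r_{j+1}-r_j$ is a multiple of $v$ plus a positive multiple of $e_{n+1}+\eta v'$. Also $\langle v,\Gamma(t)\rangle/\langle v',\Gamma(t)\rangle\to0$ as $t\to\infty$. We can therefore choose $m_{n+1}>m_n$ such that all these increments are $m_{n+1}$-positive and $\|q_{m_{n+1}}\|>1-2^{-n-1}$.

First extend the trunk. Apply Lemma 4.2 in $O_n$, with $Y=Q$, the nonzero trunk vertices as $X$, and the sequence $q_{m_n},\dots,q_{m_{n+1}}$. Choose the endpoint $p_{n+1}$ close enough to $q_{m_{n+1}}$ to retain (P1).

Next build $B_n$. Put $Y=Q+\mathbb Rp_{n+1}$. Let $p$ be $r_0$ plus a small nonzero vector orthogonal to $Q$ and to the trunk, and give it any label. Let $X$ consist of $p$ and the trunk vertices other than $0$ and $p_{n+1}$. Apply Lemma 4.2 in the same set $O_n$ to $r_0,\dots,r_m$. We obtain a path $B_n$ starting within $2^{1-n}$ of $p_n$ and ending within $2^{-n}$ of $e_{n+1}$.

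We check (P2). It holds for the old directions because $p_{n+1}\in O_n$. It holds for the new trunk directions by (4.1) and Lemma 4.2. For a direction $d$ of $B_n$, the vector $P_Yd$ is a positive multiple of some $r_{j+1}-r_j\in Q$. So $d$ is $m_{n+1}$-positive and $\langle d,p_{n+1}\rangle=\langle d,q_{m_{n+1}}\rangle>0$. This completes the induction.

Let *tour $n$* consist of the trunk from $0$ to $p_n$, followed by $B_n$. It lies in $Q_0\oplus H'\oplus\mathbb Re_{n+1}$. If $d$ is the direction of an edge of tour $n$, then

$$\langle d,z\rangle\ge0\quad\text{for every }z\text{ on an edge of the same colour in a tour }n'\ge n.\tag{4.2}$$

It suffices to check nonzero vertices. Trunk vertices already present when $d$ was built, and vertices built together with $d$, are covered by Lemma 4.2(c) and (P2). Every other vertex in question was placed in a set $O_k$ contained in $\{\langle d,\cdot\rangle>0\}$.

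**Step 2.** *Each edge becomes a rotation.* List the edges of tour $n$ as $[y_j,y_j']$, $1\le j\le J$. By (4.2),

$$\kappa_j^2:=\|y_j'\|^2-\|y_j\|^2\ge\|y_j'-y_j\|^2>0.\tag{4.3}$$

Take $\kappa_j>0$. Telescoping along the trunk and along the branch gives $\sum_j\kappa_j^2=1+O(2^{-n})$ and $\sum_j\kappa_j^2\le2$.

Choose orthonormal vectors $\omega_1,\dots,\omega_J\in H_n$ such that $\sum_j\kappa_j\omega_j$ is a positive multiple of $e_n$. Then $\langle\omega_j,e_n\rangle>0$. Define

$$\hat y_j=y_j+\sum_{l\ge j}\kappa_l\omega_l,\qquad\hat y_j'=y_j'+\sum_{l>j}\kappa_l\omega_l,$$

$$E_j=\Big\{z+\sum_{l\ge j}\mu_l\omega_l:\ z\in[y_j,y_j'],\ \mu_l\ge0\Big\}.$$

We have $\|\hat y_j\|=\|\hat y_j'\|\le2$. Also $\hat y_j'=\hat y_{j+1}$, except for a gap of size $O(2^{-n})$ between trunk and branch. The lifted tour starts at a point of $H_n$ within $O(2^{-n})$ of $e_n$, and ends within $2^{-n}$ of $e_{n+1}$.

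Let $d$ be the unit direction of edge $j$. The points $\hat y_j$ and $\hat y_j'$ differ only in the plane with orthonormal basis $d,\omega_j$. In that plane they have equal radii, and their polar angles are some $\theta_0\in(0,\pi/2]$ and $0$. For an integer $M\ge2$, put

$$\theta_l=(1-l/M)\theta_0,\qquad\nu^{(l)}=\sin\theta_l\,d-\cos\theta_l\,\omega_j,\qquad1\le l\le M.$$

Project $\hat y_j$ successively onto the half-spaces $\{\langle\nu^{(l)},\cdot\rangle\ge0\}$. Each projection lowers the angle by $\theta_0/M$ and multiplies the radius by $\cos(\theta_0/M)$. The final point therefore tends to $\hat y_j'$ as $M\to\infty$. Choose $M$ so large that these errors sum to at most $2^{-n}$ over tour $n$.

All the resulting points lie in $E_j$: their $d$-coordinate is nondecreasing and at most that of $\hat y_j'$, and their $\omega_j$-coordinate is nonnegative. After the $l$th projection, they remain in the $l$th half-space.

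That half-space also contains the set $E$ of every later edge of the same colour, in this or any later tour. Indeed, such a set is orthogonal to $\omega_j$. Its points have nonnegative inner product with $d$, by (4.2) and because each $P_{H_k}d$ is a nonnegative multiple of $e_k$.

Call these half-space projections *moves*, and number them consecutively through all tours. Move $k$ has the colour $c_k$ of its edge, a unit normal $\nu_k$, a starting point $s_k$ and an endpoint $s_k'$. We have shown that $\|s_k\|,\|s_k'\|\le2$, that

$$\sum_k\|s_k'-s_{k+1}\|<\infty,\tag{4.4}$$

and that

$$\langle\nu_j,\cdot\rangle\ge0\text{ on }[s_k,s_k']\quad\text{whenever }j<k\text{ and }c_j=c_k.\tag{4.5}$$

**Step 3.** *Four cones perform all the moves.* Put $\lambda_1=1$. Inductively choose a positive integer $M_k$ with $(1+\lambda_k)^{-M_k}\le2^{-k}$, and put $\lambda_{k+1}=2^{-k}\lambda_k/M_k$. Then $\sum_{j>k}\lambda_j\le2^{1-k}/M_k$. For $c=1,2,3$, define

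$$\varphi_c(x)=\frac12\sum_{k:\,c_k=c}\lambda_k\min\{\langle\nu_k,x\rangle,0\}^2,\qquad R_c=(I+\nabla\varphi_c)^{-1}.$$

The function $\sqrt{2\varphi_c}$ is continuous and sublinear. Hence the following are closed convex cones in $H\oplus\mathbb R\cong\ell^2$:

$$C_c=\{(x,t):t\ge\sqrt{2\varphi_c(x)}\},\qquad C_4=H\times\{0\}.$$

Identify $H$ with $C_4$. Projecting $x\in H$ onto $C_c$ amounts to minimizing $\|x'-x\|^2+2\varphi_c(x')$. Thus $P_{C_4}P_{C_c}=R_c$ on $H$.

Fix a move $k$, let $c=c_k$, and put $v_l=s_k'+(1+\lambda_k)^{-l}(s_k-s_k')$. In $\nabla\varphi_c(v_l)$, the terms with $j<k$ vanish by (4.5), and the $k$th term is $\lambda_k(v_l-s_k')$. Hence

$$\|v_l+\nabla\varphi_c(v_l)-v_{l-1}\|\le2\sum_{j>k}\lambda_j\le\frac{2^{2-k}}{M_k}.$$

Since $R_c$ is nonexpansive, the same bound holds for $\|R_cv_{l-1}-v_l\|$. Summing over $l\le M_k$ gives

$$\big\|(P_{C_4}P_{C_{c_k}})^{M_k}s_k-s_k'\big\|\le6\cdot2^{-k}.\tag{4.6}$$

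**Step 4.** *Closing the orbits.* Start at the first lifted point of tour $n+1$. Perform the moves of that tour along the trunk as far as $p_n$. Then perform the moves of tour $n$ along $B_n$. Replace every move by its product in (4.6), and call the resulting orbit $\xi^n$. Its starting point lies in $H_{n+1}$, which proves (b).

The lift of $p_n$ in tour $n+1$ has norm $1+o(1)$, and it differs from $p_n$ by a vector orthogonal to $p_n$. Since $\|p_n\|\to1$, it equals $p_n+o(1)$. The first lifted point of $B_n$ also equals $p_n+o(1)$. By (4.4), (4.6) and nonexpansiveness, the orbit is therefore within $o(1)$ of the prescribed point after every move, uniformly over the moves.

In particular, the orbit starts and ends at $e_{n+1}+o(1)$. Each of its steps satisfies

$$\|\xi_k^n\|^2+\|\xi_k^n-\xi_{k-1}^n\|^2\le\|\xi_{k-1}^n\|^2.$$

This proves (a) and shows that all increments are $o(1)$.

The first three trunk edges have the three different colours. By (4.3), their endpoints $z_1,z_2,z_3$ are within $2\delta$ of $z_1$, hence within $3\delta$ of $w$. Their lifts are within $4\delta+o(1)$ of $w$. At the end of an edge of colour $c$, the orbit is in $C_4$, and its preceding point is in $C_c$. Since $4\delta<1/10$, (c) holds after discarding finitely many orbits.

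Finally, let $z\in K$. Projection onto a closed convex cone containing $z$ cannot decrease the inner product with $z$. As $n\to\infty$, the orbit points at the end of the first edge converge weakly to $z_1$, while the final points converge weakly to $0$. Hence $\langle z_1,z\rangle\le0$ for all $z\in K$, so $P_Kw=0$. ∎

*Proof of Theorem 4.1.* Take the cones and orbits of Lemma 4.3. We may assume that all orbit points have norm at most $2$. Put

$$\delta_r=\|\xi_{L_r}^r-\xi_0^r\|,\qquad\tau_r=\sqrt{\delta_r}+\frac1r,\qquad\bar h_r=\frac{\tau_r}{r(L_r+4)}.$$

Then $\tau_r\to0$ and $\delta_r=o(\tau_r)$.

A *round of type $r$* follows the indices of orbit $\xi^r$, with four rests inserted. For each $i$, at a point of $C_i$ supplied by Lemma 4.3(c), it repeats the index $i$ until the time spent in this rest first reaches $a_i\tau_r$. Write $\zeta$ for the current point of the orbit. A rest leaves $\zeta$ fixed. At the end of a round we reset $\zeta$ to $\xi_0^r$.

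If all steps are at most $\bar h_r$, the time outside the rests is at most $\tau_r/r$, and index $i$ receives time $a_i\tau_r+O(\tau_r/r)$. Moreover, $\|w-\zeta\|<1/10$ during the rests, and $\|w-\zeta\|\le3$ always.

(i) Here $T_h^{F_i}x=P_{C_i}(x+hw)$ and $T_h^F0=P_K(hw)=0$. So $S_F(t)0=0$.

Choose $r=r(n)\to\infty$ with $1/n\le\bar h_r$ for large $n$, and repeat rounds of type $r$ with steps $h=1/n$. These schedules are balanced. Projections onto cones are positively homogeneous and nonexpansive. One step therefore increases $\|x_k-t_k\zeta\|$ by at most $h\|w-\zeta\|$, with $\zeta$ taken before the step.

Before time $t$ there are at most $t/\tau_r$ resets, each costing at most $t\delta_r$. Consequently,

$$\|u_n(t)-t\zeta\|\le\frac t{10}+o(1).$$

Since $\|\zeta\|=1+o(1)$, assertion (i) follows.

(ii) Choose the indices arbitrarily until all remaining $\alpha_k$ are at most $\bar h_1$. In phase $r$, perform at least $1+r/\tau_r$ rounds of type $r$, and continue with such rounds until all remaining $\alpha_k$ are at most $\bar h_{r+1}$. The resulting order is balanced. The iterates are bounded, because $0\in K$.

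Put $E=\max\{\|x_k-\zeta\|-1/10,\,0\}$. A resting step multiplies $E$ by at most $1-\alpha_k$. Any other step increases it by at most $3\alpha_k$. Thus a round of type $r$, including its reset, gives

$$E_{\rm new}\le e^{-\tau_r}E+\frac{3\tau_r}{r}+\delta_r.$$

Since $3\tau_r/r+\delta_r=o(\tau_r)$, we have $E=o(1)$ throughout the last round of phase $r$. At the start of that round, Lemma 4.3(b) gives $\langle x_k,w\rangle\le1/10+o(1)$. During its rests, $\langle x_k,w\rangle\ge8/10-o(1)$. Hence $\{x_k\}$ does not converge weakly. ∎

**Remark 4.4.** The construction also shows that the theorem of Dye and Reich [14] does not extend to four sets. Start at a sufficiently late tour and perform all subsequent moves in their original order. By (4.4) and (4.6), the resulting orbit satisfies each of $\langle\xi,w\rangle<1/4$ and $\langle\xi,w\rangle>3/4$ infinitely often. We make no priority claim for this by-product. Our proof of Theorem 4.1(ii) needs the almost closed orbits of Lemma 4.3, because a prescribed sequence $\{\alpha_n\}$ may force each orbit to be repeated many times.

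## 5. Conclusion

For monotone equilibrium problems satisfying (A1)–(A5) on intersecting closed convex sets, the weights of a combination can be replaced by shares of time, in any balanced order, when at most three constraint sets are distinct. This holds for both the product formula and the split general intermixed iteration, without a constraint qualification. Four cones in $\ell^2$ show that the number three is optimal. Condition (A5) is unnecessary for two distinct sets. We do not know whether it can be removed for three.
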